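\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{dsfont}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Beyond Ranked Lists: The Exact Limits of Post-Hoc Conformal Selection with Dependent Test Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Post-hoc conformal selection (PH-CS) offers a menu of operating points, each consisting of a set size and an estimate of the false discovery proportion (FDP). Whichever point the user picks, the mean ratio of true to estimated FDP is at most one. Because the method rests on e-variables, this guarantee survives arbitrary dependence among the test points, such as a shared batch effect. This paper determines which menus any method can offer with that guarantee. For every data distribution, a menu is attainable in large samples if and only if it satisfies one explicit inequality, analogous to the Kraft inequality of source coding. The converse holds in expectation at every sample size. The limit is attained by lottery PH-CS, which selects candidates at random using explicit rank-based e-variables. For any score, lottery PH-CS is valid in finite samples and never reports a larger estimate than PH-CS. On countable sample spaces, every valid method is dominated by a lottery PH-CS rule. Finally, we obtain the exact price of post-hoc choice: an oracle level $\alpha$ can be reported as $\varphi(\alpha)$, for all levels and distributions at once, if and only if $\int_0^1 d\alpha/\varphi(\alpha)\le1$. This is the price of converting a single p-value into an e-value, and it does not grow with the batch. Deterministic selection attains no such price function other than the trivial ones.
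\end{abstract}

\begin{IEEEkeywords}
Conformal selection, e-variables, post-hoc validity, arbitrary dependence, complete class, Kraft inequality
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
\emph{Conformal selection} (CS) \cite{jc} uses a labeled calibration sample to screen a batch of unlabeled candidates, such as molecules or job applicants. It keeps the \emph{false discovery rate} (FDR) below a level fixed in advance. Zhu and Simeone \cite{zs} observed that the appropriate level often emerges only after the data are seen, and proposed \emph{post-hoc CS} (PH-CS). Their method attaches an estimate $\hat\alpha$ of the \emph{false discovery proportion} (FDP) to each set on a path, so that
\begin{equation}\label{eq_intro}
\E\big[\FDP/\hat\alpha\big]\le1
\end{equation}
for any data-dependent choice of the set.

The proof of \eqref{eq_intro} in \cite{zs} compares the calibration sample with one test point at a time. It therefore applies however the test points depend on one another. This robustness is the distinctive strength of e-variables, and it matters in screening. The candidates in a batch may share an assay run or a laboratory \cite{leek}, and such effects need not leave any trace in the covariates.

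What is not known is how good the estimates are. Reference \cite{zs} leaves open the optimal design of the e-variables, the use of better selection rules, and the existence of improvements that do not depend on the level. These are parts of one question: \emph{which trade-offs between size and FDP can be offered simultaneously?}

We answer this question exactly for methods that share the robustness of PH-CS. One obstruction is easy to see. A batch effect can leave the batch with fewer good candidates than the user selects, and then false discoveries are unavoidable even with full knowledge of the labels. We prove that this is the only obstruction. Reaching the resulting limit requires giving up the usual practice of taking the top of a ranked list.

\subsection{Related Work}

\subsubsection{Conformal Selection and FDP Envelopes}
CS \cite{jc} applies the Benjamini--Hochberg (BH) procedure to conformal p-values. Under independence or joint exchangeability, the FDP can be bounded along an entire path with high probability \cite{kr,gbr,sjc}, and the level can be tuned to a target number of discoveries \cite{gao}. These results do not cover dependent batches. The classical correction of BH for arbitrary dependence is logarithmic in the batch size, even at a fixed level \cite{by}.

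\subsubsection{E-variables and Complete Classes}
E-variables permit data-dependent levels \cite{gr,ko}, and the e-BH procedure controls the FDR under arbitrary dependence \cite{wr}. Guarantees of the form \eqref{eq_intro} for e-BH are also studied in \cite{vf}. Conformal e-variables come from \cite{vce,bb}, and threshold-based versions appear in \cite{bash,bj}. The e-closure principle \cite{clo} represents every method that controls an expected loss through some collection of e-variables, without identifying the best collection. For a \emph{given} vector of e-values, admissible merging functions and complete classes of FDR procedures are obtained in \cite{wm,sw}. Our completeness proof adapts the duality argument of \cite{wm} and the closure idea of \cite{clo} to rules that start from the raw data.

\subsubsection{Randomization and Calibrators}
Independent uniform variables improve e-BH and weighted CS at a fixed level \cite{xr,wcs}, and further randomized rules are developed in \cite{boba,br}. Our nested path uses the randomized ordering of \cite{xr,wcs} with a correction for post-hoc use. Mixing over thresholds to handle dependence goes back to \cite{by,blr}. The integral condition in Theorem~\ref{thm_price} is the known characterization of calibrators from p-values to e-values \cite{ssvv,vw}. To our knowledge, none of these works identifies the menus that post-hoc selection can attain.

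\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A Kraft inequality:} For every distribution, we characterize the attainable menus by one explicit inequality (Theorem~\ref{thm_kraft}). The converse covers all valid rules. The matching e-variables have a closed form and require no sample splitting.

\item \textbf{The exact price of post-hoc choice:} The universally attainable price functions are exactly the reciprocals of calibrators (Theorem~\ref{thm_price}). For example, the freedom to choose any level in $[\alpha_0,\alpha_1]$ costs exactly the factor $1+\log(\alpha_1/\alpha_0)$. Deterministic rules, including those obtained by e-closure, attain only trivial price functions.

\item \textbf{Lottery PH-CS:} We give a level-independent improvement of PH-CS that applies to every score (Theorem~\ref{thm_valid}). On countable spaces, the resulting rules form a complete class at every sample size (Theorem~\ref{thm_complete}).

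\item \textbf{The gap to PH-CS:} For power-law models and a wide range of sizes, PH-CS with any score loses at least the constant of Hardy's inequality, which always exceeds $e$ (Sec.~\ref{sec_compare}).
\end{itemize}

Sec.~\ref{sec_problem} states the problem, and Sec.~\ref{sec_prelim} reviews PH-CS. Sec.~\ref{sec_lottery} introduces lottery PH-CS. Sec.~\ref{sec_kraft} presents the Kraft inequality, Sec.~\ref{sec_price} derives the price of post-hoc choice, and Sec.~\ref{sec_conc} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec_problem}

\subsection{Calibration and Test Data}
Let $Z_i=(X_i,Y_i)$, for $i=1,\dots,n+m$, take values in a standard Borel space $\mathcal X\times\mathcal Y$ with $\mathcal Y\subseteq\mathbb R$. The \emph{observed data} are the calibration points $Z_1,\dots,Z_n$ and the test covariates $X_{n+1},\dots,X_{n+m}$. We fix a target $c$ such that $\mathcal Y$ contains values on both sides of it. Unit $i$ is a \emph{hit} if $Y_i>c$ and a \emph{null} otherwise, and we write $L_i=\one\{Y_i\le c\}$. A target that varies with the covariate can be subtracted from the response.

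Let $\cP$ be the class of joint laws such that, for every $j=1,\dots,m$,
\begin{equation}\label{eq_marg}
(Z_1,\dots,Z_n,Z_{n+j})\ \text{is exchangeable}.
\end{equation}
This is the only distributional property used in the proof of \cite[Theorem 2]{zs}. It holds, for instance, if $Y=h(X)+\xi+\varepsilon$, where the effect $\xi$ is shared by the test batch and the calibration points come from independent earlier batches.

\subsection{Selection Rules and Post-Hoc Validity}
A \emph{rule} takes the observed data and, possibly, an independent random seed. For each size $r=1,\dots,m$, it returns a level $\alpha_r\in(0,\infty]$ and inclusion probabilities $w_r\in[0,1]^m$ with $\sum_jw_{r,j}=r$. The user chooses $r$, or selects nothing. A set of exactly $r$ units is then drawn with these probabilities, for example by systematic sampling \cite{madow}. Averaged over the draw, its FDP is
\begin{equation}
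\FDP(w_r)=\frac1r\sum_{j=1}^mw_{r,j}L_{n+j}.
\end{equation}
A rule is \emph{deterministic} if it uses no seed and each $w_r$ is the indicator of a set. It is \emph{valid} if
\begin{equation}\label{eq_valid}
\E\Big[\max_{1\le r\le m}\frac{\FDP(w_r)}{\alpha_r}\Big]\le1\quad\text{for every law in }\cP.
\end{equation}
Condition \eqref{eq_valid} implies \eqref{eq_intro} for every choice of $r$ made before the draw.

\subsection{Attainable Menus}
We require validity on all of $\cP$, and measure performance on i.i.d.\ data from a distribution $P$. Limits are taken as $n,m\to\infty$ at arbitrary rates.

A \emph{menu} is a nonempty set $\cM\subseteq(0,1]\times(0,\infty)$ of pairs $(t,a)$, where $t$ is a selected fraction and $a$ is a level. A sequence of rules \emph{attains} $(t,a)$ under $P$ if, for every $\varepsilon>0$,
\begin{equation}\label{eq_attain}
\Prob\big(\exists r:\ |r/m-t|\le\varepsilon,\ \alpha_r\le a+\varepsilon\big)\to1.
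\end{equation}
A menu is \emph{attainable} if a single sequence of valid rules attains all its points. A user with utility $U(r,\alpha)$, as in \cite{zs}, picks her best point from the menu. The attainable menus therefore describe what can be offered to all such users at once.

\section{Preliminaries: Post-Hoc Conformal Selection}\label{sec_prelim}
A \emph{score} is a function $S(z;B)\ge0$ of a point $z$ and a multiset $B$ of $n+1$ points containing it. Let $B_j(y)$ consist of the calibration points and $(X_{n+j},y)$. The conformal e-variable \cite{vce,bb} is
\begin{equation}\label{eq_conf}
E_j(y)=\frac{(n+1)\,S\big((X_{n+j},y);B_j(y)\big)}{\sum_{z\in B_j(y)}S\big(z;B_j(y)\big)},
\end{equation}
with $0/0=0$. By \eqref{eq_marg}, we have $\E[E_j(Y_{n+j})]\le1$. Define
\begin{equation}\label{eq_inf}
E_j=\inf_{y\le c}E_j(y),\qquad E_j^-=\inf_{y}E_j(y),
\end{equation}
which we take to be measurable.

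PH-CS uses a score that ignores $B$ and is non-increasing in $y$. It sorts the e-variables as $E_{(1)}\ge\dots\ge E_{(m)}$ and offers the top $r$ units at the e-BH level
\begin{equation}\label{eq_ebh}
\alpha_r^{\textrm{PH-CS}}=\frac{m}{rE_{(r)}}.
\end{equation}
Reference \cite{zs} truncates \eqref{eq_ebh} at one. We leave all levels untruncated, because truncation can break \eqref{eq_intro} when the user must select a nonempty set. Indeed, if all units are null, the FDP equals one, so a level that is at most one and sometimes smaller gives a mean ratio above one.

\section{Lottery Post-Hoc Conformal Selection}\label{sec_lottery}
The level \eqref{eq_ebh} ignores all units ranked below $r$. Lottery PH-CS uses their evidence by giving each of them a chance of selection.

\subsection{Construction}
The inputs are finite non-negative statistics $\kappa,D_1,\dots,D_m$, computed from the observed data and the seed, that satisfy the \emph{budget condition}
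\begin{equation}\label{eq_budget}
\E[W]\le1\ \text{on }\cP,\qquad W=\kappa+\frac1m\sum_{j=1}^mL_{n+j}D_j.
\end{equation}
Every score supplies such inputs through
\begin{equation}\label{eq_inputs}
\kappa=\frac1m\sum_{j=1}^mE_j^-,\qquad D_j=E_j-E_j^-,
\end{equation}
because $E_j^-+L_{n+j}D_j\le E_j(Y_{n+j})$. We say that variables $E_1,\dots,E_m$ satisfy the budget condition if \eqref{eq_budget} holds with $\kappa=0$ and $D_j=E_j$.

Define the bounded concave function
\begin{equation}
A(\lambda)=\kappa+\frac1m\sum_{j=1}^m\min\{\lambda,D_j\},
\end{equation}
and set
\begin{equation}\label{eq_level}
\lambda_r=\max\Big\{\lambda\ge0:A(\lambda)\ge\frac{\lambda r}{m}\Big\},\quad\alpha_r=\frac{m}{r\lambda_r}.
\end{equation}
If $\lambda_r=0$, then $\alpha_r=\infty$ and $w_r$ is arbitrary. Otherwise, the equality $A(\lambda_r)=\lambda_rr/m$ gives
\begin{equation}\label{eq_mass}
\sum_{j=1}^m\min\{1,D_j/\lambda_r\}=r-m\kappa/\lambda_r.
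\end{equation}
We take any $w_r$ with sum $r$ such that
\begin{equation}\label{eq_w}
\min\{1,D_j/\lambda_r\}\le w_{r,j}\le1.
\end{equation}
When $\kappa=0$, units with $D_j\ge\lambda_r$ are always selected, and the others are selected with probability proportional to $D_j$. All the levels can be computed after sorting the $D_j$ once. Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[t]
\caption{Lottery PH-CS}\label{alg}
\textbf{Input:} Statistics $\kappa,D_1,\dots,D_m$ satisfying \eqref{eq_budget}
\begin{algorithmic}[1]
\STATE Compute and display the levels $\alpha_1,\dots,\alpha_m$ in \eqref{eq_level}
\STATE Let the user choose $r$, e.g., by maximizing $U(r,\alpha_r)$
\STATE Draw a set $\cR$ of size $r$ with inclusion probabilities \eqref{eq_w}
\end{algorithmic}
\textbf{Output:} Selected set $\cR$ and level $\alpha_r$
\end{algorithm}

\subsection{Reliability Guarantee}
\begin{theorem}[\textbf{Validity and uniform improvement}]\label{thm_valid}
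Under \eqref{eq_budget}, lottery PH-CS is valid. With the inputs \eqref{eq_inputs}, it satisfies $\alpha_r\le\alpha_r^{\textrm{\rm PH-CS}}$ for every $r$ and every data set, with strict inequality if $r<m$ and $E_{(r+1)}>0$. Moreover, \eqref{eq_valid} still holds when the sets and levels of PH-CS are added to the maximum.
\end{theorem}
\textit{Proof:} See Appendix~\ref{apx_valid}.

The next result shows that only the choice of score remains. For an arbitrary rule, let $\bar\alpha_r$ be the harmonic mean of $\alpha_r$ over the seed, the orderings of the calibration points, and the orderings of the test points. If the levels depend on none of these, then $\bar\alpha_r=\alpha_r$.

\begin{theorem}[\textbf{Complete class}]\label{thm_complete}
Assume that $\mathcal X$ and $\mathcal Y$ are countable, and fix $n$ and $m$. For every valid rule, there is a score such that lottery PH-CS with the inputs \eqref{eq_inputs} reports a level at most $\bar\alpha_r$, for every size $r$ and all observed data.
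\end{theorem}
\textit{Proof:} See Appendix~\ref{apx_complete}.

\subsection{A Nested Path}
In Algorithm~\ref{alg}, the user commits to a size before seeing the set. The following variant shows all the sets first. Draw i.i.d.\ uniform variables $V_j$ on $[0,1]$ once, and put $T_j=V_j/E_j$, with $T_j=\infty$ if $E_j=0$. Let $\cR_r$ contain the $r$ units with the smallest $T_j$, and let $T_{(r)}$ be the $r$th smallest value.

\begin{proposition}[\textbf{Nested lottery path}]\label{prop_nested}
Assume that $E_1,\dots,E_m$ satisfy the budget condition, and fix $d>0$. Then the sets $\cR_1\subset\dots\subset\cR_m$ form a valid rule with the levels
\begin{equation}\label{eq_nested}
\alpha_r=\Big(1+\frac2{\sqrt d}\Big)\frac{\max\{d,\,mT_{(r)}\}}{r}.
\end{equation}
\end{proposition}
\textit{Proof:} See Appendix~\ref{apx_nested}.

In the asymptotic statements below, we take $d=\sqrt m$.

\section{The Kraft Inequality}\label{sec_kraft}

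\subsection{The Cost of a Menu}
Write $\eta(x)=P(Y\le c\mid X=x)$, and define
\begin{equation}
G(v)=P\big(\eta(X)<v\big),\quad F(t)=\int_0^1\big(t-G(v)\big)_+dv.
\end{equation}
Thus $F(t)$ is the integral of $\eta$ over the fraction $t$ of the population on which $\eta$ is smallest. The ratio $F(t)/t$ is the oracle FDR at size $t$.

If only a fraction $s$ of a batch are hits, every set of relative size $t$ has FDP at least $(1-s/t)_+$. The largest ratio of FDP to level on a menu $\cM$ is then at least
\begin{equation}\label{eq_psi}
\Psi(s)=\sup_{(t,a)\in\cM}\frac{(1-s/t)_+}{a}.
\end{equation}
We define the \emph{cost} of the menu as
\begin{equation}\label{eq_K}
K(\cM,G)=\int_0^1\Psi\big(G(v)\big)\,dv.
\end{equation}

For a finite menu, the cost is a finite sum. Plot the origin and the points $(1/(at),1/a)$, and take their least non-decreasing concave majorant. If its rising edges have widths $\ell_i$ and slopes $\sigma_i$, then $\Psi(s)=\sum_i\ell_i(\sigma_i-s)_+$, and hence
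\begin{equation}
K(\cM,G)=\sum_i\ell_iF(\sigma_i).
\end{equation}

\subsection{Optimal E-variables}
Let $\mu$ be a fixed predictor, with large values indicating likely hits. We rank units by decreasing $\mu(X)$, breaking ties with independent uniform keys. Let $L_{(k)}$ be the null indicator of the $k$th calibration point in this order. Let $\rho_j\in\{1,\dots,n+1\}$ be the rank of test unit $j$ when it is inserted among the calibration points, and put $u_j=\rho_j/(n+1)$.

Call a menu \emph{bounded} if $\Lambda=\sup_{\cM}1/(at)$ is finite. In this case $\Psi$ is convex, non-increasing and $\Lambda$-Lipschitz, and it vanishes on $[1,\infty)$. Its negative right derivative
\begin{equation}
g(u)=-\Psi'(u)
\end{equation}
is non-increasing with values in $[0,\Lambda]$. We use the e-variables
\begin{equation}\label{eq_opt}
E_j=\frac{g(u_j)}{\hat K},\quad\hat K=\frac{g(0)+\sum_{k=1}^nL_{(k)}\,g\big(\frac k{n+1}\big)}{n+1}.
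\end{equation}

\subsection{Characterization of Attainable Menus}
For a rule, let $\hat\cM=\{(r/m,\alpha_r):1\le r\le m\}$ be the displayed menu, where infinite levels contribute zero to \eqref{eq_psi}. Let $\hat G(v)=m^{-1}\sum_j\one\{\eta(X_{n+j})<v\}$.

\begin{theorem}[\textbf{Kraft inequality}]\label{thm_kraft}
Let $P$ be any distribution.
\begin{itemize}
\item[(a)] For all $n$ and $m$, every valid rule satisfies
\begin{equation}\label{eq_conv}
\E\big[K(\hat\cM,\hat G)\big]\le1
\end{equation}
when the observed data are i.i.d.\ from $P$.
\item[(b)] For every bounded menu $\cM$ and every predictor $\mu$, the e-variables \eqref{eq_opt} satisfy the budget condition. If $\eta(X)$ is a non-increasing function of $\mu(X)$ and $K(\cM,G)\le1$, then both lottery PH-CS and the nested path attain $\cM$ with these e-variables.
\item[(c)] A menu $\cM$, bounded or not, is attainable under $P$ if and only if
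\begin{equation}\label{eq_kraft}
\int_0^1\sup_{(t,a)\in\cM}\frac1a\Big(1-\frac{G(v)}t\Big)_+dv\le1.
\end{equation}
\end{itemize}
\end{theorem}
\textit{Proof:} See Appendix~\ref{apx_kraft}.

As with the Kraft inequality for codeword lengths \cite{ct}, one scalar condition decides whether an entire list of demands can be met. For a single point, \eqref{eq_kraft} reduces to $a\ge F(t)/t$. Dependence therefore costs nothing asymptotically when the operating point is fixed in advance.

The function $g$ depends on the menu only, and \eqref{eq_opt} is unchanged when all levels are multiplied by a constant. With a correct ranking, the same rule thus attains the best multiple of the menu without knowing $P$. For any predictor with values in $[0,1]$, the proof shows that it attains all the points $(t,Ca)$ whenever $C>0$ and
\begin{equation}\label{eq_imperfect}
C\ge K(\cM,G)+\Lambda\,\E\big|1-\mu(X)-\eta(X)\big|.
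\end{equation}
On Euclidean covariate spaces, the last term vanishes asymptotically for a universally consistent predictor \cite{stone} trained on independent data.

The least favorable law in part (a) is a pure batch effect, such as $Y_{n+j}=h(X_{n+j})+\xi$ with a common $\xi$. Its observed data cannot be distinguished from i.i.d.\ data. The converse also does not require a user who sees the labels. If $m\ge2$ and $X$ has no atoms, then \eqref{eq_conv} already follows from \eqref{eq_intro} for choices based on the observed data and the displayed output (Appendix~\ref{apx_kraft}, Step 2).

\section{The Price of Post-Hoc Choice}\label{sec_price}

\subsection{Universal Price Functions}
Fix a predictor $\mu$, and assume that $\mu(X)$ has no atoms under at least one covariate law. Let $u(X)$ be the upper-tail quantile of $\mu(X)$ under $P$, with ties broken by the keys, so that $u(X)$ is uniform on $[0,1]$. The limiting FDP of the top fraction $t$ of an i.i.d.\ batch is
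\begin{equation}
q(t)=P\big(Y\le c\mid u(X)\le t\big).
\end{equation}
Let $\varphi:(0,1]\to(0,\infty]$ be non-decreasing and left-continuous. A sequence of rules has \emph{price function} $\varphi$ if, under every $P$, it attains $(t,\varphi(\alpha))$ whenever $q(t)<\alpha\le1$ and $\varphi(\alpha)<\infty$.

\begin{theorem}[\textbf{Exact price}]\label{thm_price}
\leavevmode
\begin{itemize}
\item[(a)] There are valid rules with price function $\varphi$ if and only if
\begin{equation}\label{eq_calib}
\int_0^1\frac{d\alpha}{\varphi(\alpha)}\le1.
\end{equation}
Both lottery PH-CS and the nested path achieve it with the e-variables \eqref{eq_mix} below.
\item[(b)] There are valid deterministic rules with price function $\varphi$ if and only if $\varphi\ge1$ everywhere.
\end{itemize}
\end{theorem}
\textit{Proof:} See Appendix~\ref{apx_price}.

To define the e-variables, let $\omega$ be the measure on $(0,1]$ with $\omega([\alpha,1])=1/\varphi(\alpha)$. Put $N(k)=\sum_{i\le k}L_{(i)}$. Let $k_s$ be the largest $k\in\{1,\dots,n+1\}$ with $1+N(k-1)\le sk$, or zero if there is none. Then
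\begin{equation}\label{eq_mix}
E_j=(n+1)\int\frac{\one\{\rho_j\le k_s\}}{k_s}\,\omega(ds).
\end{equation}

Condition \eqref{eq_calib} says that $1/\varphi$ converts a single p-value into an e-value \cite{ssvv,vw}. There is no further charge for the number of candidates or for the range of sizes.

For example, take $\varphi(\alpha)=C\max\{\alpha,\alpha_0\}$ for $\alpha\le\alpha_1$, and $\varphi(\alpha)=\infty$ otherwise. The smallest possible constant is
\begin{equation}
C=1+\log(\alpha_1/\alpha_0).
\end{equation}
It is about $2.39$ for levels between $0.05$ and $0.2$.

\subsection{Comparison with PH-CS}\label{sec_compare}
PH-CS also falls short on individual distributions. Consider the oracle curve on $[t_0,1]$, inflated by a factor $C$:
\begin{equation}
\cM_C=\big\{\big(t,\,CF(t)/t\big):t_0\le t\le1\big\},\quad F(t_0)>0.
\end{equation}
By Theorem~\ref{thm_kraft}, the smallest attainable factor is $C^*=K(\cM_1,G)$.

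\begin{proposition}[\textbf{Gap to PH-CS}]\label{prop_gap}
If the levels \eqref{eq_ebh} attain $\cM_C$ for some e-variables satisfying the budget condition, then
\begin{equation}\label{eq_ebh_lower}
C\ge1+\log\frac{F(1)}{F(t_0)}.
\end{equation}
If $G(v)=v^{1/\beta}$ with $\beta>0$, and $p=\beta+1$, this bound equals $1+p\log(1/t_0)$, whereas
\begin{equation}\label{eq_hardy}
C^*=1+\Big(\frac{p-1}p\Big)^{p}\,p\log\frac1{t_0}.
\end{equation}
\end{proposition}
\textit{Proof:} See Appendix~\ref{apx_gap}.

As $t_0\to0$, the ratio of the two factors tends to Hardy's constant $(p/(p-1))^p$. For uniform $\eta(X)$ and $t_0=0.01$, no score brings PH-CS below $10.2$, while lottery PH-CS attains about $3.3$. For constant $\eta>0$, we have $C^*=1$, and the gap is unbounded as $t_0\to0$.

Proposition~\ref{prop_gap} and Theorem~\ref{thm_price}(b) concern sets of a prescribed size, as when a fixed number of validation slots must be filled. The converses in Theorem~\ref{thm_kraft} and Theorem~\ref{thm_price}(a) also hold when larger sets are acceptable. Note too that the lottery lowers the level that can be \emph{certified}. On i.i.d.\ data with a correct ranking, the top $r$ units still have the smallest expected FDP. Theorem~\ref{thm_valid} allows both options to be displayed together.

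\section{Conclusion}\label{sec_conc}
We have determined the menus that post-hoc conformal selection can offer when the test points may be arbitrarily dependent. The limit is set by the possible shortage of hits under a common batch effect, and it is attained by a lottery based on explicit conformal e-variables. The resulting universal price is that of calibrating one p-value.

The converses apply to rules that are valid on all of $\cP$. They do not constrain methods that assume joint exchangeability, such as \cite{gbr,sjc}. The attainable menus remain to be determined for intermediate forms of dependence, for continuous losses \cite{bj}, and for operating points with different quality targets.

\appendix

\subsection{Proof of Theorem \ref{thm_valid}}\label{apx_valid}
If $\lambda_r=0$, the ratio in \eqref{eq_valid} is zero. Otherwise, write $w_{r,j}=\min\{1,D_j/\lambda_r\}+b_j$. By \eqref{eq_mass} and \eqref{eq_w}, we have $b_j\ge0$ and $\sum_jb_j=m\kappa/\lambda_r$. Hence
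\[
\frac{\FDP(w_r)}{\alpha_r}=\frac{\lambda_r}m\sum_jw_{r,j}L_{n+j}\le W.
\]
The bound does not depend on $r$, so \eqref{eq_budget} gives validity.

With the inputs \eqref{eq_inputs}, we have $E_j^-+\min\{\lambda,D_j\}\ge\min\{\lambda,E_j\}$. Therefore
\[
A(E_{(r)})\ge\frac{rE_{(r)}}m+\frac1m\sum_{k>r}E_{(k)}.
\]
It follows that $\lambda_r\ge E_{(r)}$. By continuity of $A$, the inequality is strict if the last sum is positive.

Finally, the ratio of FDP to level for the $r$th PH-CS set is at most $m^{-1}\sum_jL_{n+j}E_j$, which is again at most $W$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_complete}}\label{apx_complete}
For a complete data set $\mathbf z=(z_1,\dots,z_{n+m})$, let $e(\mathbf z)$ be the average of $\max_r\FDP(w_r)/\alpha_r$ over the seed. It is finite, since every $\mathbf z$ has positive probability under some i.i.d.\ law.

\textbf{Step 1: Duality.} Restrict the points to a finite set $\mathcal Z\subseteq\mathcal X\times\mathcal Y$. Let $\mathcal H$ be the space of functions on $\mathcal Z^{n+1}$ whose average over all permutations of the arguments is zero. A law on $\mathcal Z^{n+m}$ belongs to $\cP$ exactly when
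\[
\E[h(Z_1,\dots,Z_n,Z_{n+j})]=0\quad\text{for all }h\in\mathcal H\text{ and all }j.
\]
Maximizing $\E[e]$ over these laws is a feasible finite linear program with value at most one. By duality, there are $h_1,\dots,h_m\in\mathcal H$ such that
\[
e(\mathbf z)\le1+\sum_jh_j(z_1,\dots,z_n,z_{n+j}).
\]
Average this inequality over the orderings of the calibration points and of the test points. Writing $\bar e$ for the average of $e$, we obtain
\begin{equation}\label{eq_dual}
\bar e(\mathbf z)\le\frac1m\sum_jH(z_1,\dots,z_n,z_{n+j}),
\end{equation}
where $H$ is symmetric in its first $n$ arguments and $H-1\in\mathcal H$.

Taking all test points equal in \eqref{eq_dual} shows that $H\ge0$. The $n+1$ values of $H$ obtained by placing each point of a multiset last add up to $n+1$, so $H\le n+1$. Now exhaust $\mathcal X\times\mathcal Y$ by finite sets and pass to a pointwise convergent subsequence. All these properties then hold on the whole space.

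Define the score $S(z;B)=H(B\setminus\{z\},z)$. Its conformal e-variable is $E_j(y)=H(Z_1,\dots,Z_n,(X_{n+j},y))$.

\textbf{Step 2: Comparison of levels.} Fix the observed data and $r$, and put $\lambda=m/(r\bar\alpha_r)$. Let $v_j$ be the average of $mw_{r,j}/(r\alpha_r)$ over the seed and the orderings, following unit $j$ through each reordering. Then $0\le v_j\le\lambda$ and $\sum_jv_j=r\lambda$. By \eqref{eq_dual}, all test responses $y_1,\dots,y_m$ satisfy
\[
\sum_jv_j\one\{y_j\le c\}\le\sum_jE_j(y_j).
\]
Taking all responses null shows that $\lambda$ is finite.

Let $J=\{j:D_j<\lambda\}$. Take the infimum over $y_j\le c$ for $j\in J$, and over all $y_j$ for $j\notin J$. This gives $\sum_{j\in J}v_j\le m\kappa+\sum_{j\in J}D_j$. Consequently,
\[
r\lambda\le m\kappa+\sum_{j\in J}D_j+\lambda(m-|J|)=mA(\lambda).
\]
Thus $\lambda_r\ge\lambda$, and the level in \eqref{eq_level} is at most $\bar\alpha_r$. \hfill$\blacksquare$

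\subsection{Proof of Proposition \ref{prop_nested}}\label{apx_nested}
Condition on everything except $V_1,\dots,V_m$, including the test labels. For $x>0$, put $p_j(x)=\min\{1,xE_j\}$ and
\[
M(x)=\frac1m\sum_{j:E_j>0}L_{n+j}E_j\frac{\one\{V_j\le p_j(x)\}}{p_j(x)}.
\]
The summands are independent martingales as $x$ decreases, and the mean of $M(x)$ is $W=m^{-1}\sum_jL_{n+j}E_j$. Since $E_j^2(1/p_j(x)-1)\le E_j/x$, the variance of $M(d/m)$ is at most $W/d$.

Doob's $L^2$ inequality bounds the conditional mean of $\sup_{x\ge d/m}M(x)$ by $W+2\sqrt{W/d}$. By Jensen's inequality and \eqref{eq_budget}, its unconditional mean is at most $1+2/\sqrt d$.

Suppose that $T_{(r)}$ is finite, and let $x=\max\{d/m,T_{(r)}\}$. Every $j\in\cR_r$ has $V_j\le p_j(x)$, and $E_j/p_j(x)\ge1/x$. Hence $\cR_r$ contains at most $mxM(x)$ nulls. By \eqref{eq_nested}, its ratio of FDP to level is at most $M(x)/(1+2/\sqrt d)$. If $T_{(r)}=\infty$, the ratio is zero. \hfill$\blacksquare$

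\subsection{Proof of Theorem \ref{thm_kraft}}\label{apx_kraft}
We first give a criterion for attainment.

\begin{lemma}\label{lem}
Let $\lambda=1/(at)$, and suppose that
\[
\frac1m\sum_j\min\{\lambda,E_j\}\ge\lambda t-o_P(1).
\]
Then lottery PH-CS with $\kappa=0$ and $D_j=E_j$ attains $(t,a)$, and so does the nested path.
\end{lemma}
\textit{Proof:} Fix $\delta\in(0,t)$ and put $r=\lceil(t-\delta)m\rceil$. With probability tending to one, $A(\lambda)\ge\lambda r/m$. Then $\lambda_r\ge\lambda$, so $\alpha_r\le at/(t-\delta)$.

For the nested path, condition on the e-variables. The fraction of units with $T_j\le1/\lambda$ has mean $A(\lambda)/\lambda$ and variance at most $1/m$. Hence $T_{(r)}\le1/\lambda$ with probability tending to one, and \eqref{eq_nested} is at most $(1+o(1))at/(t-\delta)$. Since $\delta$ is arbitrary, both claims follow. \hfill$\blacksquare$

\textbf{Step 1: The finite-sample converse.} Draw the observed data i.i.d.\ from $P$. Let $V$ be uniform on $[0,1]$ and independent of the observed data and the seed. Set
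\[
L_{n+j}=\one\{V\le\eta(X_{n+j})\},
\]
and draw $Y_{n+j}$ from its conditional law under $P$ given $X_{n+j}$ and $L_{n+j}$. Each test point has law $P$ and is independent of the calibration sample, so the joint law is in $\cP$.

The batch contains exactly $m\hat G(V)$ hits. Since $w_{r,j}\le1$, we have
\[
\FDP(w_r)\ge\big(1-m\hat G(V)/r\big)_+.
\]
Substituting this into \eqref{eq_valid} and integrating over $V$ proves (a).

\textbf{Step 2: Users who do not see the labels.} Suppose that $m\ge2$ and that $X$ has no atoms. Choose $h$ such that $h(X)$ is uniform on $[0,1]$. For a fixed $\theta$, replace $V$ in Step 1 by
\[
V_\theta=\theta+\sum_jh(X_{n+j})\pmod1.
\]
For each $j$, the variable $V_\theta$ is uniform and independent of $(Z_1,\dots,Z_n,X_{n+j})$. The resulting law is therefore in $\cP$.

The null indicators are now functions of the observed data, so the user can compute the maximizing size in \eqref{eq_valid}. Apply \eqref{eq_intro} to this choice and average over a uniform $\theta$. This makes $V_\theta$ independent of the observed data, and \eqref{eq_conv} follows as in Step 1.

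\textbf{Step 3: Necessity in (c).} Let $\cM$ be attainable, and let $\cM_0\subseteq\cM$ be finite. Take $\varepsilon>0$ smaller than every size in $\cM_0$. With probability tending to one, $\sup_v|\hat G(v)-G(v)|\le\varepsilon$ and the event in \eqref{eq_attain} holds for every point of $\cM_0$. By (a),
\[
\int_0^1\max_{(t,a)\in\cM_0}\frac1{a+\varepsilon}\Big(1-\frac{G(v)+\varepsilon}{t-\varepsilon}\Big)_+dv\le1.
\]
Let $\varepsilon\downarrow0$, and then let $\cM_0$ increase to a countable dense subset of $\cM$. Monotone convergence gives \eqref{eq_kraft}.

\textbf{Step 4: The budget condition.} Consider the score that assigns the value $L\,g(k/(n+1))$ to the point of rank $k$ in $B$, where $L$ is its null indicator. Inserting a test point can only increase the ranks of the calibration points. Since $g$ is non-increasing, the denominator of \eqref{eq_conf} is at most $(n+1)\hat K$. Thus $L_{n+j}g(u_j)/\hat K\le E_j(Y_{n+j})$, which proves the budget condition.

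\textbf{Step 5: The limit of $\hat K$.} From now on, the data are i.i.d.\ from $P$. With $u(X)$ as in Sec.~\ref{sec_price}, let $F_\mu(t)=P(Y\le c,\,u(X)\le t)$, and recall that $N(k)=\sum_{i\le k}L_{(i)}$. Define
\begin{align*}
\Delta&=\sup_{0\le u\le1}\Big|\frac1m\sum_j\one\{u_j\le u\}-u\Big|,\\
\Delta'&=\max_{0\le k\le n}\Big|\frac{N(k)}{n+1}-F_\mu\Big(\frac k{n+1}\Big)\Big|.
\end{align*}
Apply the Dvoretzky--Kiefer--Wolfowitz inequality to $u(X)$ in each sample, and to the calibration variable that equals $u(X)$ on nulls and $2$ on hits. Since $F_\mu$ is $1$-Lipschitz, this gives
\[
\Delta=O_P(n^{-1/2}+m^{-1/2}),\qquad\Delta'=O_P(n^{-1/2}).
\]

For $x\ge0$, the set $\{u:g(u)>x\}$ is an initial interval of $[0,1]$. Let $\tau(x)$ be its length. Writing $g(u)=\int_0^\Lambda\one\{g(u)>x\}\,dx$ in \eqref{eq_opt} yields
\begin{equation}\label{eq_Khat}
\hat K\le K_\mu+\Lambda\Big(\Delta'+\frac1{n+1}\Big),
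\end{equation}
where
\[
K_\mu=\int_0^\Lambda F_\mu(\tau(x))\,dx=\E\big[\eta(X)g(u(X))\big].
\]

If $\eta(X)$ is non-increasing in $\mu(X)$, the events $\{\eta(X)\ge v\}$ and $\{u(X)>G(v)\}$ agree almost surely. Since $\Psi(1)=0$, we then have
\[
K_\mu=\int_0^1\int_{G(v)}^1g(u)\,du\,dv=K(\cM,G).
\]
For a general $\mu$, let $u^*(X)$ be the quantile for the correct ranking. The rearrangement inequality gives $\E[(1-\mu)(g(u)-g(u^*))]\le0$. Therefore
\[
K_\mu-K(\cM,G)\le\E\big[(\eta-1+\mu)(g(u)-g(u^*))\big],
\]
and $K_\mu$ is at most the right-hand side of \eqref{eq_imperfect}.

\textbf{Step 6: Attainment.} Fix $(t,a)\in\cM$, and put $\lambda=1/(at)$ and $s=\tau(\lambda)$. By \eqref{eq_psi}, we have $\Psi(s)\ge\lambda(t-s)_+$. Hence
\[
\int_0^\lambda\tau(x)\,dx=\int_0^1\min\{\lambda,g(u)\}\,du=\lambda s+\Psi(s)\ge\lambda t.
\]
The fraction of test units with $g(u_j)>x$ is at least $\tau(x)-\Delta$. Integrating over $x\in[0,\lambda]$ gives
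\begin{equation}\label{eq_yield}
\frac1m\sum_j\min\{\lambda,g(u_j)\}\ge\lambda(t-\Delta).
\end{equation}

Let $C>0$ satisfy $C\ge K_\mu$. By \eqref{eq_Khat}, $\hat K\le C+o_P(1)$. Together with \eqref{eq_yield}, this implies
\[
\frac1m\sum_j\min\{\lambda/C,E_j\}\ge\lambda t/C-o_P(1).
\]
Lemma~\ref{lem} shows that $(t,Ca)$ is attained. This proves (b) and the claim in \eqref{eq_imperfect}.

For sufficiency in (c), take $\mu=1-\eta$, and use the points of $\cM$ with $1/(at)\le n^{1/4}$. The cost of this submenu is at most one, so \eqref{eq_Khat} still gives $\hat K\le1+o_P(1)$. Each point of $\cM$ is eventually included, and \eqref{eq_yield} applies to it. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_price}}\label{apx_price}
\textbf{Step 1: The budget condition.} Fix $j$ and $s$, and rank $Z_1,\dots,Z_n,Z_{n+j}$ together. Let $k_s^*$ be the largest $k\ge0$ such that the top $k$ points contain at most $sk$ nulls. This is a symmetric function of the $n+1$ points and their keys.

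If $L_{n+j}=1$ and $k\ge\rho_j$, the top $k$ points contain $1+N(k-1)$ nulls. Hence $k_s^*=k_s$ on the event $\{L_{n+j}=1,\,\rho_j\le k_s\}$. Exchangeability gives
\begin{align*}
\E\Big[\frac{L_{n+j}\one\{\rho_j\le k_s\}}{k_s}\Big]
&\le\E\Big[\frac{L_{n+j}\one\{\rho_j\le k_s^*\}}{k_s^*}\Big]\\
&\le\frac s{n+1}.
\end{align*}
Thus $\E[L_{n+j}E_j]\le\int s\,\omega(ds)=\int_0^1d\alpha/\varphi(\alpha)$, which is at most one under \eqref{eq_calib}.

\textbf{Step 2: Attainment.} Suppose that $q(t)<\alpha$ and $\varphi(\alpha)<\infty$. For $k=\lceil t(n+1)\rceil$, the ratio $(1+N(k-1))/k$ tends to $q(t)$ in probability. With probability tending to one, we therefore have $k_s\ge t(n+1)$ for all $s\ge\alpha$.

On this event, let $E_j'$ be the part of the integral \eqref{eq_mix} over $[\alpha,1]$, and put $\lambda=1/(t\varphi(\alpha))$. Then $E_j'\le\min\{\lambda,E_j\}$. For each $s\ge\alpha$, the fraction of test units with $\rho_j\le k_s$ is at least $k_s/(n+1)-\Delta$. Consequently,
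\[
\frac1m\sum_jE_j'\ge\Big(1-\frac\Delta t\Big)\omega([\alpha,1])=\lambda(t-\Delta).
\]
Lemma~\ref{lem} completes the proof of sufficiency in (a).

\textbf{Step 3: Necessity in (a).} Fix $0=q_0<q_1<\dots<q_J=1$ and $\varepsilon\in(0,1)$. Put $t_0=0$ and $t_i=\varepsilon^{J-i}$ for $i\ge1$. Choose $P$ such that $\mu(X)$ has no atoms and
\[
\eta(X)=(1-\varepsilon)q_i\quad\text{when }t_{i-1}<u(X)\le t_i.
\]
Then $q(t_i)<q_i$, so all points $(t_i,\varphi(q_i))$ with finite level are attained.

For $(1-\varepsilon)q_{i-1}<v\le(1-\varepsilon)q_i$, we have $G(v)=t_{i-1}\le\varepsilon t_i$. Inequality \eqref{eq_kraft} therefore yields
\[
(1-\varepsilon)^2\sum_{i=1}^J\frac{q_i-q_{i-1}}{\varphi(q_i)}\le1.
\]
Letting $\varepsilon\downarrow0$ and refining the partition proves \eqref{eq_calib}.

\textbf{Step 4: Deterministic rules.} Reporting the level one for every size is valid, which covers $\varphi\ge1$.

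Conversely, fix $\alpha$ with $\varphi(\alpha)<\infty$, and take $P$ with constant $\eta=\eta_0\in(0,\alpha)$. The rules attain $(t,\varphi(\alpha))$ for every $t$. Put $J=\lceil1/\eta_0\rceil$, fix $\varepsilon\in(0,1)$, and apply \eqref{eq_attain} at the sizes $(\varepsilon/4)^{J-i}$. With probability tending to one, the rule displays sets $\cR_1,\dots,\cR_J$ with levels at most $\varphi(\alpha)+\varepsilon$ and
\[
\sum_{l<i}|\cR_l|\le\varepsilon|\cR_i|,\qquad i=1,\dots,J.
\]
On this event, let $i(j)$ be the first index $i$ with $j\in\cR_i$. Set $i(j)=1$ if there is no such index or if the event fails. These indices are functions of the observed data.

Cover the circle of length one by arcs $I_1,\dots,I_J$ of length $\eta_0$. Draw an independent uniform point $V$ on the circle, and set $L_{n+j}=\one\{V\in I_{i(j)}\}$. Complete the responses as in Appendix~\ref{apx_kraft}. Given the observed data, each test unit is null with probability $\eta_0$. Hence $Z_1,\dots,Z_n,Z_{n+j}$ are i.i.d.\ for each $j$, and the law is in $\cP$.

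Some arc $I_i$ always contains $V$. On the event above, the corresponding set $\cR_i$ has FDP at least $1-\varepsilon$. Validity forces $(1-\varepsilon)/(\varphi(\alpha)+\varepsilon)\le1$. Letting $\varepsilon\downarrow0$ gives $\varphi(\alpha)\ge1$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop_gap}}\label{apx_gap}
Define $\hat F$ like $F$, with $\hat G$ in place of $G$. Then $m\hat F(k/m)$ is the sum of the $k$ smallest values of $\eta(X_{n+j})$, and $\hat F\to F$ uniformly in probability. Let $\hat t(x)$ be the fraction of test units with $E_j>x$. Under i.i.d.\ sampling, the budget condition gives
\[
1\ge\E\Big[\frac1m\sum_j\eta(X_{n+j})E_j\Big]\ge\int_0^\infty\E\big[\hat F(\hat t(x))\big]dx.
\]
If \eqref{eq_ebh} attains $(t,CF(t)/t)$, then $\hat t(x)\ge t-o_P(1)$ for every $x<1/(CF(t))$. For $0<x<1/(CF(t_0))$, the lower limit of the integrand is thus at least $\min\{F(1),1/(Cx)\}$. Fatou's lemma gives \eqref{eq_ebh_lower}.

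If $G(v)=v^{1/\beta}$, then $F(t)=t^p/p$, and
\[
C^*=\int_0^1\max_{t_0\le t\le1}\frac{p\,(t-v^{1/\beta})_+}{t^p}\,dv.
\]
The maximizer is $pv^{1/\beta}/\beta$, clipped to $[t_0,1]$. It is unclipped for $(\beta t_0/p)^\beta\le v\le(\beta/p)^\beta$. There the integrand equals $(\beta/p)^\beta/v$, and this range contributes
\[
\beta(\beta/p)^\beta\log(1/t_0)=p(\beta/p)^p\log(1/t_0).
\]
The contribution of larger $v$ does not depend on $t_0$. Neither does that of smaller $v$, by the substitution $v=t_0^\beta v'$. These two contributions add up to one, because $C^*=1$ when $t_0=1$. This proves \eqref{eq_hardy}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{jc} Y. Jin and E. J. Cand\`es, ``Selection by prediction with conformal p-values,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{zs} M. Zhu and O. Simeone, ``Beyond fixed false discovery rates: Post-hoc conformal selection with e-variables,'' arXiv:2604.11305, 2026.
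\bibitem{leek} J. T. Leek \emph{et al.}, ``Tackling the widespread and critical impact of batch effects in high-throughput data,'' \emph{Nat. Rev. Genet.}, vol. 11, 2010.
\bibitem{kr} E. Katsevich and A. Ramdas, ``Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{gbr} U. Gazin, G. Blanchard, and E. Roquain, ``Transductive conformal inference with adaptive scores,'' in \emph{Proc. AISTATS}, 2024.
\bibitem{sjc} Z. Song, Y. Jin, and E. J. Cand\`es, ``Everywhere valid bounds on false discovery proportions in conformal inference,'' arXiv:2605.20726, 2026.
\bibitem{gao} Z. Gao, ``Discovery-targeted false discovery rate control,'' arXiv:2611.30031, 2026.
\bibitem{by} Y. Benjamini and D. Yekutieli, ``The control of the false discovery rate in multiple testing under dependency,'' \emph{Ann. Statist.}, vol. 29, 2001.
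\bibitem{gr} P. Gr\"unwald, ``Beyond Neyman--Pearson: E-values enable hypothesis testing with a data-driven alpha,'' \emph{Proc. Natl. Acad. Sci.}, vol. 121, 2024.
\bibitem{ko} N. W. Koning, ``Post-hoc $\alpha$ hypothesis testing and the post-hoc p-value,'' arXiv:2312.08040, 2023.
\bibitem{wr} R. Wang and A. Ramdas, ``False discovery rate control with e-values,'' \emph{J. R. Stat. Soc. B}, vol. 84, 2022.
\bibitem{vf} V. Vovk, ``Controlling the false discovery proportion with e-values,'' arXiv:2611.28708, 2026.
\bibitem{vce} V. Vovk, ``Conformal e-prediction,'' arXiv:2001.05989.
\bibitem{bb} A. A. Balinsky and A. D. Balinsky, ``Enhancing conformal prediction using e-test statistics,'' in \emph{Proc. COPA}, 2024.
\bibitem{bash} M. Bashari, A. Epstein, Y. Romano, and M. Sesia, ``Derandomized novelty detection with FDR control via conformal e-values,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{bj} T. Bai and Y. Jin, ``Conformal selective prediction with general risk control,'' arXiv:2603.24704, 2026.
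\bibitem{clo} Z. Xu, A. Solari, L. Fischer, R. de Heide, A. Ramdas, and J. Goeman, ``Bringing closure to false discovery rate control: A general principle for multiple testing,'' arXiv:2509.02517, 2025.
\bibitem{wm} R. Wang, ``The only admissible way of merging arbitrary e-values,'' \emph{Biometrika}, vol. 112, 2025.
\bibitem{sw} L. Sun and R. Wang, ``Admissibility and complete classes for false discovery rate control with e-values,'' arXiv:2607.14380, 2026.
\bibitem{xr} Z. Xu and A. Ramdas, ``More powerful multiple testing under dependence via randomization,'' arXiv:2305.11126, 2023.
\bibitem{wcs} Y. Jin and E. J. Cand\`es, ``Model-free selective inference under covariate shift via weighted conformal p-values,'' arXiv:2307.09291, 2023.
\bibitem{boba} S. Bose and J. Bartroff, ``Optimal certified multiple testing with e-values,'' arXiv:2611.01333, 2026.
\bibitem{br} T. Bai and A. Ramdas, ``A uniform improvement to conformal risk control via a generalization of e-closure,'' arXiv:2610.35821, 2026.
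\bibitem{blr} G. Blanchard and E. Roquain, ``Two simple sufficient conditions for FDR control,'' \emph{Electron. J. Stat.}, vol. 2, 2008.
\bibitem{ssvv} G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk, ``Test martingales, Bayes factors and p-values,'' \emph{Statist. Sci.}, vol. 26, 2011.
\bibitem{vw} V. Vovk and R. Wang, ``E-values: Calibration, combination and applications,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{madow} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol. 20, 1949.
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{stone} C. J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol. 5, 1977.
\end{thebibliography}

\end{document}
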